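\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Amat}{\mathsf{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Stochastic gradient descent in optical tomography: a short error analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the error analysis of stochastic gradient descent (SGD) for the linearized inverse problem of the radiative transfer equation. Chen, Li and Liu showed that the mean of the error decays exponentially, and that its covariance is at most of the order of the learning rate at every step. We give a short proof. The covariance bound comes from expanding one square, in a norm that weights the mean by the learning rate. The argument needs no preliminary bound on the iterates or their mean, and no splitting of the update into drift and noise. It controls the trace of the covariance with explicit constants, and it extends to nonsmooth penalties.
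\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In optical tomography one illuminates a body, records the light that leaves it, and infers the optical properties of the interior. The light is modeled by the radiative transfer equation (RTE), and the reconstruction is usually posed as a regularized least squares problem with one term per experiment. Each term requires a transport solve, so the full gradient is expensive. Chen, Li and Liu~\cite{CLL} therefore proposed stochastic gradient descent (SGD), which consults one randomly chosen experiment per step.

Their main result concerns the linearized problem with a constant learning rate $\eta$, and it has two parts. The mean of the error $e_n$ decays exponentially~\cite[Theorem~2]{CLL}, and for small $\eta$,
\begin{equation}\label{eqn:goal}
\Cov[e_n,e_n]\lesssim\eta\quad\text{for all }n
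\end{equation}
\cite[Theorem~3]{CLL}. The first part is immediate from linearity. The work lies in~\eqref{eqn:goal}: the sampling noise grows with the iterate, and the bound must hold from the first step, when the error itself is still of order one.

Three kinds of argument are known for such estimates. The first writes the error as a sum over past noise terms. This is done in~\cite{CLL}, where the terms are shown to be uncorrelated, their covariances are estimated, and an induction bounds the second moments. Jin and Lu~\cite[Theorems~3.3 and~3.4]{JinLu} proceed similarly for unregularized problems with decaying learning rates. The second compares independent runs, as in the study of local SGD~\cite{Khaled,Woodworth}. In its basic form it assumes uniformly bounded noise variance, so here it needs an additional moment estimate. The third, and the shortest that we know, subtracts the recursion for the mean and splits the remainder into two uncorrelated pieces. Kahal\'e~\cite[proof of Lemma~15]{Kahale} uses it for a related least squares algorithm.

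Applied to~\eqref{eqn:goal}, all three need two estimates: one keeps the iterates or their mean bounded, and the other turns that into a bound on the fluctuation. In this paper a single estimate does both. We measure the error by
\[
\Tr\Cov[e_n,e_n]+\theta\,\|\EE e_n\|^2\,,\qquad\theta\text{ proportional to }\eta\,.
\]
This quantity starts at order $\eta$, and expanding a square shows that it stays there. The expansion is the classical one of stochastic approximation~\cite{NJLS,BachMoulines,NSW}. Weighted sums of the error of an average and the spread around it are also familiar, as Lyapunov functions in distributed optimization~\cite{POP}. Our contribution is the observation that, with the weight above, the classical computation alone proves~\eqref{eqn:goal}.

Section~\ref{sec:SGD} recalls the method and Section~\ref{sec:RTE} sets up the problem. Section~\ref{sec:error} proves both parts of the result, using nothing from the papers cited above. Section~\ref{sec:examples} gives two examples.

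%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stochastic gradient descent method}\label{sec:SGD}
Let $\calJ=\frac1N\sum_{k=1}^N\calJ_k$ be a function on $\RR^{n_x}$ with minimizer $\sigma^\ast$, and write $G^{(k)}=\nabla\calJ_k$ and $G=\nabla\calJ$. From a deterministic initial guess $\sigma_0$, SGD computes
\begin{equation}\label{eqn:SGD}
\sigma_{n+1}=\sigma_n-\eta g_n\,,\qquad g_n=G^{(\gamma_n)}(\sigma_n)\,,
\end{equation}
where $\gamma_0,\gamma_1,\ldots$ are independent and uniform on $\{1,\ldots,N\}$. The error is $e_n=\sigma_n-\sigma^\ast$. Each iterate takes finitely many values, so all expectations below exist.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a random vector $X$ we set
\begin{equation}\label{eqn:var}
\Var X=\Tr\Cov[X,X]=\EE\|X-\EE X\|^2=\EE\|X\|^2-\|\EE X\|^2\,.
\end{equation}
A covariance matrix is positive semidefinite, so $\|\Cov[X,X]\|\le\Var X$.

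For strongly convex problems the standard estimate has the form $\EE\|e_n\|^2\le(1-c\eta)^n\|e_0\|^2+C\eta$, see~\cite{NSW}. It gives~\eqref{eqn:goal} only after about $\eta^{-1}\log(1/\eta)$ steps, because the mean square norm counts the deterministic initial error in full. This is the reason for changing the norm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linearized inverse problem for RTE}\label{sec:RTE}
After linearization about a background medium, each experiment gives a Fredholm equation of the first kind for the perturbation $\sigma$ of the scattering coefficient~\cite[Section~3.2]{CLL}. On a grid of $n_x$ points the $k$-th equation becomes $\Amat^{(k)}\sigma=b^{(k)}$, with cost
\[
\calJ_k(\sigma)=\frac12\|\Amat^{(k)}\sigma-b^{(k)}\|^2+\frac\alpha2\|\sigma\|^2\,.
\]
In what follows the matrices $\Amat^{(k)}$ and the vectors $b^{(k)}$ are arbitrary. As in~\cite{CLL}, let $\mu_k=\Amat^{(k)\top}\Amat^{(k)}$ and $\nu_k=-\Amat^{(k)\top}b^{(k)}$, and let $\mu_\Amat$ and $\nu_\Amat$ be their averages over $k$.

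The Hessian of $\calJ$ is $H=\mu_\Amat+\alpha\II$, and we denote its smallest eigenvalue by $m$. Then $m\ge\alpha$. We assume $m>0$, which holds for every regularization parameter $\alpha>0$. The gradients are affine:
\begin{equation}\label{eqn:gradients}
G^{(k)}(\sigma)=(\mu_k+\alpha\II)(\sigma-\sigma^\ast)+G^{(k)}(\sigma^\ast)\,,\qquad G(\sigma)=H(\sigma-\sigma^\ast)\,.
\end{equation}
We measure their size by
\begin{equation}\label{eqn:K}
K=\frac1N\sum_{k=1}^N\Big(\|\mu_k+\alpha\II\|^2+\|G^{(k)}(\sigma^\ast)\|^2\Big)\,.
\end{equation}
Since $H$ is the average of the matrices $\mu_k+\alpha\II$, we have $K\ge\|H\|^2\ge m^2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error analysis}\label{sec:error}
By~\eqref{eqn:SGD} the error satisfies
\begin{equation}\label{eqn:error}
e_{n+1}=e_n-\eta g_n\,.
\end{equation}
Lemma~\ref{lemma:g} records the two properties of $g_n$ that we need. Theorem~\ref{thm:mean} treats the mean $u_n=\EE e_n$, by the same argument as in~\cite{CLL}. Theorem~\ref{thm:cov} treats the covariance, and does not depend on Theorem~\ref{thm:mean}.

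\begin{lemma}\label{lemma:g}
For all $n$, $\ \EE[g_n\mid\sigma_n]=He_n$ and $\EE\|g_n\|^2\le K(1+\EE\|e_n\|^2)$.
\end{lemma}
\begin{proof}
The index $\gamma_n$ is independent of $\sigma_n$, so conditioning on $\sigma_n$ amounts to averaging over $k$. Both claims then follow from~\eqref{eqn:gradients}, the second by the Cauchy--Schwarz inequality $(at+b)^2\le(a^2+b^2)(1+t^2)$ with $t=\|e_n\|$.
\end{proof}

\begin{theorem}\label{thm:mean}
Suppose $\|\mu_\Amat\|\le C_A$ and $0<\eta<2/(C_A+\alpha)$. Then $\lambda=\|\II-\eta H\|<1$, and $\|u_n\|\le\lambda^n\|u_0\|$ for all $n$.
\end{theorem}
\begin{proof}
The expectation of~\eqref{eqn:error} is $u_{n+1}=(\II-\eta H)u_n$, and the eigenvalues of the symmetric matrix $\eta H$ lie in $(0,2)$.
\end{proof}

\begin{theorem}\label{thm:cov}
For $0<\eta\le m/K$ and all $n\ge0$,
\[
\|\Cov[e_n,e_n]\|\le\Var e_n\le\frac Km\max\{1,\|e_0\|^2\}\,\eta\,.
\]
\end{theorem}
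\begin{proof}
Let $\theta=\eta K/m\in(0,1]$, and give random vectors the inner product
\[
\langle X,Y\rangle_\theta=\EE\big[(X-\EE X)\cdot(Y-\EE Y)\big]+\theta\,\EE X\cdot\EE Y\,.
\]
By~\eqref{eqn:var}, its norm satisfies $\theta\,\EE\|X\|^2\le\|X\|_\theta^2\le\EE\|X\|^2$. Put $W_n=\|e_n\|_\theta^2$. Lemma~\ref{lemma:g} gives $\|g_n\|_\theta^2\le K(1+W_n/\theta)$ and
\begin{equation}\label{eqn:cross}
\langle e_n,g_n\rangle_\theta=\EE\big[(e_n-u_n)\cdot H(e_n-u_n)\big]+\theta\,u_n\cdot Hu_n\ge mW_n\,.
\end{equation}
Squaring~\eqref{eqn:error} in this norm, and using $\eta^2K=\eta m\theta$, we get
\begin{equation}\label{eqn:step}
W_{n+1}\le W_n-2\eta mW_n+\eta^2K(1+W_n/\theta)=(1-\eta m)W_n+\eta m\,\theta\,.
\end{equation}
Since $\eta m\le m^2/K\le1$, the right side is a convex combination of $W_n$ and $\theta$. Hence $\Var e_n\le W_n\le\max\{\theta,W_0\}$ for all $n$. Finally $W_0=\theta\|e_0\|^2$, because $e_0$ is deterministic.
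\end{proof}

\begin{remark}\label{rmk:constants}
The hypotheses in~\cite{CLL} are $\|\mu_\Amat\|\le C_A$, $\EE\|\mu_{\gamma_n}-\mu_\Amat\|^2<C_\mu$ and $\EE\|\nu_{\gamma_n}-\nu_\Amat\|^2<C_\nu$. From $\mu_k+\alpha\II=H+(\mu_k-\mu_\Amat)$ and $G^{(k)}(\sigma^\ast)=(\mu_k-\mu_\Amat)\sigma^\ast+\nu_k-\nu_\Amat$ we obtain
\[
K\le2(C_A+\alpha)^2+2C_\mu(1+\|\sigma^\ast\|^2)+2C_\nu\,.
\]
So Theorem~\ref{thm:cov} gives~\eqref{eqn:goal} under the same hypotheses, and for the trace as well as the norm. The constant and the admissible learning rates are controlled by $\alpha$, $C_A$, $C_\mu$, $C_\nu$, $\|\sigma^\ast\|$ and $\|e_0\|$ alone. By contrast, the induction in~\cite{CLL} requires a learning rate that shrinks with the dimension.
\end{remark}

\begin{remark}
One more step removes $C_A$ from the constant. Define $K_0$ as in~\eqref{eqn:K} with $\mu_k-\mu_\Amat$ in place of $\mu_k+\alpha\II$, and assume $K_0>0$, since otherwise the iteration is deterministic. Suppose $\eta\|H\|\le1$ and $\theta:=2\eta K_0/m\le1$. The vector $g_n-He_n=(\mu_{\gamma_n}-\mu_\Amat)e_n+G^{(\gamma_n)}(\sigma^\ast)$ has conditional mean zero, so
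\[
\|g_n\|_\theta^2=\|He_n\|_\theta^2+\EE\|g_n-He_n\|^2\le\|H\|\,\langle e_n,g_n\rangle_\theta+K_0(1+W_n/\theta)\,.
\]
The same expansion now gives $W_{n+1}\le(1-\frac{\eta m}2)W_n+\frac{\eta m}2\theta$, and the bound of Theorem~\ref{thm:cov} holds with $2K_0$ in place of $K$.
\end{remark}

We close the section by comparing with the shortest earlier argument, that of~\cite{Kahale}. Transferred to the present problem, it runs as follows:
\begin{itemize}
\item[1.] derive, for $z_n=e_n-u_n$, the recursion
\[
z_{n+1}=(\II-\eta\mu_{\gamma_n}-\eta\alpha\II)z_n-\eta\,(G^{(\gamma_n)}-G)(\EE\sigma_n)\,;
\]
\item[2.] show that the two terms on the right are uncorrelated;
\item[3.] bound $\EE\sigma_n$ by Theorem~\ref{thm:mean};
\item[4.] bound the second term by the growth of the gradients;
\item[5.] show that the random matrix contracts in mean square;
\item[6.] solve the resulting recursion.
\end{itemize}
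Lemma~\ref{lemma:g}, the expansion~\eqref{eqn:cross}--\eqref{eqn:step} and the convex combination are the counterparts of steps 4, 5 and 6. The choice of norm replaces steps 1--3. These are the steps that use the linearity of the problem, and Section~\ref{sec:nonsmooth} shows that our proof survives when they are unavailable.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}
\subsection{Scalar case}
The order $\eta$ in Theorem~\ref{thm:cov} cannot be improved. Take $n_x=1$, $N=2$, $\Amat^{(k)}=1$ and $b^{(k)}=(-1)^k$. Then $m=1+\alpha$, and $e_{n+1}=(1-\eta m)e_n\pm\eta$ with independent fair signs. For $0<\eta<2/m$,
\[
\lim_{n\to\infty}\Var e_n=\frac{\eta^2}{1-(1-\eta m)^2}=\frac{\eta}{m(2-\eta m)}\ge\frac\eta{2m}\,.
\]

\subsection{Nonsmooth case}\label{sec:nonsmooth}
Reconstructions often include an $L_1$ or total variation penalty. More generally, let $R$ be convex and $L$-Lipschitz on $\RR^{n_x}$, and let $p(\sigma)$ be any choice of subgradient of $R$ at $\sigma$. Run~\eqref{eqn:SGD} with
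\[
g_n=G^{(\gamma_n)}(\sigma_n)+p(\sigma_n)\,,
\]
and let $\sigma^\ast$ now denote the minimizer of $\calJ+R$. The update may be discontinuous in $\sigma_n$, and in general the mean satisfies no closed recursion.

\begin{theorem}
Theorem~\ref{thm:cov} holds for this iteration, with $\|G^{(k)}(\sigma^\ast)\|$ replaced by $\|G^{(k)}(\sigma^\ast)\|+L$ in the definition~\eqref{eqn:K} of $K$.
\end{theorem}
\begin{proof}
Since $\|p\|\le L$, the bound on $\EE\|g_n\|^2$ follows as in Lemma~\ref{lemma:g}. It remains to check $\langle e_n,g_n\rangle_\theta\ge mW_n$. By optimality, $p^\ast=-G(\sigma^\ast)$ is a subgradient of $R$ at $\sigma^\ast$, and $\EE[g_n\mid\sigma_n]=He_n+p(\sigma_n)-p^\ast$. So the middle expression in~\eqref{eqn:cross} gains the term
\begin{align*}
\langle e_n,p(\sigma_n)-p^\ast\rangle_\theta={}&\theta\,\EE\big[(\sigma_n-\sigma^\ast)\cdot(p(\sigma_n)-p^\ast)\big]\\
&+(1-\theta)\,\EE\big[(\sigma_n-\EE\sigma_n)\cdot(p(\sigma_n)-p(\EE\sigma_n))\big]\,.
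\end{align*}
In the second line we replaced the constant vector $\EE p(\sigma_n)$ by $p(\EE\sigma_n)$, which is allowed because $\sigma_n-\EE\sigma_n$ has mean zero. Subgradients of a convex function are monotone, so both expectations are nonnegative. Thus~\eqref{eqn:step} holds, and the conclusion follows as before.
\end{proof}

\end{document}
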